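# Disclosure of the survey variable through random forest weights in finite population sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey weights are routinely released with microdata, including files from which sensitive variables have been removed. The random forest estimator of Dagdoug, Goga and Haziza is a weighted sum whose weights depend on the survey variable only through the partitions of the trees. We ask how much these weights reveal about that variable, and show that they can reveal all of it. Suppose that the auxiliary variables are pure noise, that their number is any positive power of the sample size, and that the node size lies in a polylogarithmic range. For every bounded and skewed survey variable, the weights are then asymptotically an affine function of the variable itself, with an explicit slope. In particular, with probability tending to one, the respondents who have a minority characteristic are exactly those whose weight is above average. A similar result holds for rare characteristics, with fixed or polynomially growing node sizes. The cause is the convention of cutting midway between two observations. Another cut position removes the effect without changing any split of the training data.

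## 1 Introduction

Much of the practical success of model-assisted and calibration estimation comes from the fact that it can be delivered as a column of weights (Särndal et al., 1992; Deville and Särndal, 1992). Classical weights are computed from the design and the auxiliary variables. They say nothing about a respondent's answers beyond what those variables say. Tree-based weights (McConville and Toth, 2019; Dagdoug et al., 2023a) are different, because the answers are used to build the trees. This article studies what the random forest (RF) weights disclose about the answers.

Let $U$ be a population of $N$ units. Unit $k$ has a value $y_k$ of the survey variable $Y$ and a known vector $\mathbf x_k$ of $p$ auxiliary variables. A simple random sample $S$ of size $n$ is drawn without replacement, and $f=n/N$. The Horvitz–Thompson estimator of $t_y=\sum_{k\in U}y_k$ is $\widehat t_\pi=f^{-1}\sum_{k\in S}y_k$. Dagdoug et al. (2023a) fit a forest $\widehat m_{rf}$ to the sample and define

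$$
\widehat t_{rf}=\sum_{k\in U}\widehat m_{rf}(\mathbf x_k)+\frac1f\sum_{k\in S}\{y_k-\widehat m_{rf}(\mathbf x_k)\}=\sum_{k\in S}w_ky_k .
$$

They point out that the weights $w_k$ are specific to $Y$, and treat this as a matter of efficiency in multipurpose surveys. From the standpoint of confidentiality the weights look harmless. They are made of unit counts, they contain no fitted value, and they are averaged over many trees.

We consider the situation that should be the safest, in which the auxiliary variables are unrelated to $Y$. Let $n_0$ be the minimal node size, $m$ the number of variables tried at each split, and $a$ the subsampling fraction. Our main result states that, for a positively skewed variable with population mean $\bar y_U$ and standard deviation $\sigma$,

$$
w_k\approx\frac Nn\left\{1+a(1-f)\sqrt{\frac{\log m}{2n_0^3}}\;\frac{y_k-\bar y_U}{\sigma}\right\}. \tag{1}
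$$

On average over the sample, the error is negligible relative to the second term. Someone who sees only the weights can therefore recover the standardized answers. The trees, the auxiliary variables and the sampling frame are not needed.

De Waal and Willenborg (1997) showed that weights can disclose the auxiliary variables used to compute them. Ferry et al. (2024) reconstructed training data from the full description of a fitted forest. For the mechanism behind (1), the closest work is that of Phelps et al. (2025). They observed that midpoint cuts give an extra half spacing to an observation at the end of the range of a predictor. From this they derived a prevalence bias for a tree grown to purity on a single selected predictor. We use the same half spacing, follow it through unrestricted trees, and determine its effect on the individual weights. The preference of CART for cuts near the ends of a noise variable is also known (Breiman et al., 1984; Cattaneo et al., 2022). Other recent work concerns the accuracy of forest predictions or of the resulting estimators (Dagdoug et al., 2023b; An et al., 2026; Chetverikov et al., 2026). We know of no earlier result on recovering $Y$ from the RF weights.

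Section 2 describes the forest and its weights. Section 3 computes the expected weights of an idealized forest. Section 4 contains the main results, which concern the actual forest. Section 5 presents a modified cut position, and Section 6 gives some final remarks. The longer proofs are in the Appendix.

## 2 Random forests and their weights

### 2.1 The algorithm

We use the algorithm of Breiman (2001) with subsampling. Given the data, the $B$ trees are grown independently. Each uses a simple random subsample $S'\subset S$ of size $n'=an$, with membership indicators $\psi_k$. For a node $A$, let $N_A$, $n_A$ and $n'_A$ be the numbers of its units in $U$, $S$ and $S'$. For any variable $h$, let $\bar h_A$ be its mean over the subsampled units of $A$.

A node is terminal if $n'_A<2n_0$, or if $Y$ is constant on its subsampled units. Otherwise $m$ of the $p$ variables are drawn without replacement. Among the cuts on these variables that leave at least $n_0$ subsampled units on each side, the algorithm selects the one with the largest between-children sum of squares of $Y$. This is the CART criterion. Ties are broken by the order of the draw and then by position. The threshold is placed midway between the two subsampled values adjacent to the cut.

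### 2.2 The weights

The estimator based on one tree equals $\widehat t_\pi+\sum_A(N_A-n_A/f)\bar y_A$, the sum being over terminal nodes. Averaging over the trees gives the weights of Dagdoug et al. (2023a, Section 3.2). In terms of the factors $g_k=fw_k$, they are

$$
g_k=1+\frac1B\sum_{b=1}^B\xi_k^{(b)},\qquad \xi_k=\psi_k\,\frac{fN_A-n_A}{n'_A}, \tag{2}
$$

where $A$ is the terminal node containing $k$ in the tree concerned. The $g_k$ average to one over $S$.

It is convenient to separate out the units that were not subsampled. Put

$$
\zeta_A=f(N_A-n_A)-(1-f)(n_A-n'_A).
$$

Then $\xi_k=\psi_k\{\zeta_A/n'_A-(1-f)\}$, and $\zeta_A=(1-f)n'$ at the root.

## 3 Expected weights: Renewed auxiliary variables

Call a tree *renewed* if, at every node, the $m$ drawn variables are replaced by new independent uniform variables on $[0,1]$, for all units of the population. Renewed trees serve only as a tool.

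Start a renewed tree from a set $F$ of subsampled units, and let $k\in F$. Let $M_0=|F|>M_1>\dots>M_d$ be the numbers of subsampled units in the successive nodes containing $k$. Define

$$
\mu_k(F)=\mathbb E\left[\frac1{M_d}\prod_{i=1}^d\frac{M_i+1/2}{M_{i-1}+1}\right].
$$

For $d\ge1$, the quantity in brackets equals

$$
\frac1{M_0+1}\left(1+\frac1{2M_d}\right)\prod_{i=1}^{d-1}\left(1-\frac1{2(M_i+1)}\right). \tag{3}
$$

Hence $0\le\mu_k(F)\le3/(2|F|)$. For a node $A$ whose set of subsampled units is $F$, put $V_k(A)=\zeta_A\mu_k(F)$.

**Proposition 3.1.** *Suppose that a nonterminal node $A$ is split with renewed variables, and let $A^+$ be the child containing the subsampled unit $k$. Then $\mathbb E\,V_k(A^+)=V_k(A)$. Consequently, in a renewed forest, $\mathbb E(g_k\mid S)$ equals*

$$
\omega_k=1+(1-f)\,\mathbb E\left[\psi_k\{n'\mu_k(S')-1\}\mid S\right].
$$

*The $\omega_k$ average to one over $S$, and units with equal $y$-values have equal $\omega_k$.*

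*Proof.* Let $M=n'_A$. The split of the subsampled units depends only on their ranks, which are independent of the order statistics. Given the ranks, the threshold of a cut after rank $r$ therefore has mean $(r+1/2)/(M+1)$. It follows that every other unit of $A$ falls in $A^+$ with probability $(n'_{A^+}+1/2)/(M+1)$, whichever side $A^+$ is on. The first claim now follows from the definition of $\mu_k$.

The formula for $\omega_k$ follows because $V_k(A)=\zeta_A/n'_A$ at a terminal node. The last two claims follow from (2) and symmetry. ∎

The smaller child of a cut thus receives, on average, more than its proportional share of the population. The next identity adds up these excesses. For a nonterminal node $A$ with children $L$ and $R$, put

$$
\Delta_A(h)=\frac{\bar h_L+\bar h_R}2-\bar h_A,\qquad D_A=\prod_{A'}\left(1-\frac1{2(n'_{A'}+1)}\right),
$$

where $A'$ runs over $A$ and its ancestors, the root excluded.

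**Proposition 3.2.** *For any numbers $h_k$, $k\in S$,*

$$
\frac1n\sum_{k\in S}(\omega_k-1)h_k=\frac{a(1-f)}{n'+1}\,\mathbb E\left[\sum_AD_A\Delta_A(h)\,\Big|\,S\right],
$$

*where the sum is over the nonterminal nodes of a renewed tree.*

*Proof.* Let $P_A$ be the product of the factors $(M_i+1/2)/(M_{i-1}+1)$ along the path to $A$. Then $\sum_{k\in S'}\mu_k(S')h_k$ is the expected sum of $P_A\bar h_A$ over the terminal nodes. At each nonterminal node,

$$
P_L\bar h_L+P_R\bar h_R-P_A\bar h_A=\frac{P_A\Delta_A(h)}{n'_A+1}=\frac{D_A\Delta_A(h)}{n'+1}.
$$

Sum this over the tree and use the definition of $\omega_k$. ∎

## 4 Asymptotic properties

We consider a sequence of populations and samples with $n\to\infty$, and suppress its index. The $y_k$ are fixed numbers. Probabilities refer jointly to the auxiliary variables, the sample and the randomization of the forest.

#### Assumptions: all results

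**(H1)** The $x_{kj}$, for $k\in U$ and $j\le p$, are independent, uniform on $[0,1]$, and independent of $S$.

**(H2)** We have $\limsup f<1$ and $\log N+\log p=O(\log n)$.

**(C1)** We have $\liminf a>0$.

Under (H1), the auxiliary variables carry no information about $Y$. Anything that the weights reveal has been put there by the algorithm.

#### Assumptions: skewed survey variables

Write $z_k=(y_k-\bar y_U)/\sigma$.

**(H3)** The $y_k$ are uniformly bounded, $\liminf\sigma>0$, and $\liminf N^{-1}\sum_{k\in U}z_k^3>0$.

**(C2)** For some $\delta>0$ and $1<\alpha<3$, we have $\min(m,p/m,B)\ge n^\delta$ and $n_0=(\log n)^{\alpha+o(1)}$.

Negative skewness is covered by changing the sign of $Y$, which leaves the weights unchanged. With the usual choice $m=\lfloor\sqrt p\rfloor$, assumption (C2) allows $p$ and $B$ to be any positive powers of $n$.

#### Assumptions: rare characteristics

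**(H4)** The $y_k$ belong to $\{0,1\}$, and their population mean is $q=n^{-\beta+o(1)}$ with $0<\beta<1$.

**(C3)** We have $m=n^{\gamma+o(1)}$ and $n_0=n^{u+o(1)}$, with $\gamma>0$ and $0\le u<\beta$. Neither $\varrho=\gamma/(\beta-u)$ nor $1/\varrho$ is an integer. For some $\delta>0$,

$$
p/m\ge n^\delta(nq)^5n_0^2,\qquad B\ge n^\delta(nq)^2n_0^2.
$$

### 4.1 Asymptotic results

The first result holds for every survey variable. It gives conditions under which the weights of the actual forest are close to the $\omega_k$, which depend on the sampled $y$-values and not on the auxiliary variables.

**Result 4.1.** *Assume (H1), (H2) and (C1). Let $1\le I\le n$ be an integer such that $Im\le p/2$. Suppose that the depth of a tree exceeds $I$ with probability at most $n^{-5}$. Then*

$$
\max_{k\in S}|g_k-\omega_k|=O_{\mathbb P}\left\{(\log n)^{3/2}\left(I^{5/2}\sqrt{\frac mp}+\frac I{\sqrt B}\right)+n^{-3}\right\}.
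$$

The main result makes (1) precise. Put

$$
\lambda_n=a(1-f)\sqrt{\frac{\log m}{2n_0^3}}.
$$

**Result 4.2.** *Assume (H1)–(H3), (C1) and (C2). Then*

$$
\frac1n\sum_{k\in S}\left|\frac{g_k-1}{\lambda_n}-z_k\right|\xrightarrow{\ \mathbb P\ }0 .
$$

*If every value taken by $Y$ has a population frequency bounded away from zero, the average can be replaced by the maximum over $k\in S$. In particular, if $Y$ is binary and its population mean tends to a limit in $(0,1/2)$, then*

$$
\mathbb P\Big(\{k\in S:y_k=1\}=\{k\in S:w_k>N/n\}\Big)\longrightarrow1 .
$$

The explanation is as follows. When $Y$ is positively skewed, the largest chance deviation among many noise variables usually comes from a group of about $n_0$ units with high $y$-values. That group becomes a terminal node and receives the extra half spacing. In one tree this effect is buried in the fluctuations of the node counts. Averaging over the trees removes the fluctuations and leaves the effect.

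The disclosure occurs although every terminal node contains at least $n_0\to\infty$ respondents. It also survives any rounding of the $g_k$ by $o(\lambda_n)$, so that $O(\log\log n)$ digits per weight are enough.

The next result covers other node sizes when the characteristic is rare.

**Result 4.3.** *Assume (H1), (H2), (H4), (C1) and (C3), and let $n_*=\max(n_0,\lfloor\varrho\rfloor)$. Then*

$$
\max_{k\in S}\left|\frac{2n_*}{a(1-f)}\,(g_k-1)-y_k\right|\xrightarrow{\ \mathbb P\ }0 .
$$

For example, take $p=B=n$, $m=\lfloor\sqrt p\rfloor$, $n_0=5$ and $0.9<\beta<1$. Then $g_k=1+a(1-f)y_k/10+o_{\mathbb P}(1)$, uniformly over the sample. The choice $n_0=\lfloor n^{11/20}\rfloor$, used in the application of Dagdoug et al. (2023a), is allowed when $\beta>11/20$ and $p$ and $B$ are large enough powers of $n$.

## 5 A cut position that removes the effect

Suppose that a node has $M$ subsampled units and is cut between the ordered values $x_{(r)}$ and $x_{(r+1)}$. Replace the midpoint by

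$$
x_{(r)}+\frac rM\,\{x_{(r+1)}-x_{(r)}\}. \tag{4}
$$

This changes neither the partition of the subsample nor the fitted value in any node.

**Result 5.1.** *With the cut position (4), Result 4.1 holds with $\omega_k=1$ for every survey variable. Moreover, $\max_{k\in S}|g_k-1|$ is $O_{\mathbb P}(n^{-\delta/13})$ under the assumptions of Result 4.2, and $o_{\mathbb P}(1/n_0)$ under those of Result 4.3.*

*Proof.* In a renewed tree, the mean of (4) given the ranks is $(r+r/M)/(M+1)=r/M$. Proposition 3.1 therefore holds with $\mu_k(F)=1/|F|$, which gives $\omega_k=1$.

The proof of Result 4.1 uses only that proposition and the bound $\mu_k(F)\le3/(2|F|)$. The depth of a tree does not depend on the cut position. The bounds on $\max_k|g_k-\omega_k|$ obtained in the proofs of Results 4.2 and 4.3 thus remain valid. ∎

## 6 Final remarks

The RF weights can be a rescaled copy of the variable on which the forest was trained, even when the forest has no predictive power. They should be regarded as being as sensitive as that variable. The cut position (4) removes the signal identified here. It is not a formal privacy guarantee, particularly against someone who also holds the sampling frame.

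Our results are asymptotic, and they assume simple random sampling and independent uniform auxiliary variables. For a continuous $Y$, we have proved recovery in mean absolute error, not uniformly over the respondents. For characteristics that are not rare, we have not determined the $\omega_k$ outside the range of node sizes in (C2). Symmetric survey variables and dependent auxiliary variables also remain open.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line, and $n$ is taken large enough. We use the following classical facts.

- The Hoeffding, Chernoff and Bernstein bounds, and the underlying bounds on moment generating functions, remain valid for sampling without replacement (Hoeffding, 1963, Theorem 4).
- Average a $[-1,1]$-valued function over all ordered $m$-tuples of distinct elements among $p'$ independent and identically distributed ones. This average deviates from its mean by more than $t$ with probability at most $2\exp(-\lfloor p'/m\rfloor t^2/2)$ (Hoeffding, 1963, Section 5).
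- A sum of independent Bernoulli variables with integer mean and variance $d\to\infty$ equals its mean with probability $\{1+o(1)\}(2\pi d)^{-1/2}$ (Hájek, 1964).

### Proof of Result 4.1

A *column* is the vector of population values of one auxiliary variable. A *route* is a sequence of triples (variable, rank of the cut, side). Given $S'$, a feasible route determines a node using only the columns that it names. There are at most $(2pn)^{I+1}=e^{O(I\log n)}$ routes of length at most $I$.

**Lemma A.1.** *Suppose that $Im\le p/2$. To each route of length at most $I$, attach at most $n$ functions of an ordered $m$-tuple of columns, with values in $[-1,1]$. These functions may depend on $S$, $S'$ and the columns named in the route. With probability at least $1-n^{-10}$, the average of each function over the draw of $m$ actual columns is within*

$$
\varepsilon_I=C\sqrt{Im\log n/p}
$$

*of its expectation under renewed columns.*

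*Proof.* Fix a route and a function, and condition on $S$, $S'$ and the named columns. At least $p/2$ other columns remain, and they are independent and identically distributed. Apply the second fact above to the average over tuples of these columns, and take a union bound. Finally, a draw contains a named column with probability at most $Im/p$. ∎

Now add $m$ independent uniform columns to the data, to serve as renewed columns. Let $\mathcal E$ be the event that

$$
fN_A+n_A\le C(n'_A+I\log n)
$$

for every set of units $A$ defined by at most $I+1$ threshold inequalities on the $p+m$ columns. Given the columns, there are $e^{O(I\log n)}$ such sets. The counts $n_A$ and $n'_A$ are hypergeometric, with means $fN_A$ and $afN_A$. Chernoff bounds and (C1) give $\mathbb P(\mathcal E^c)\le n^{-10}$ for $C$ large enough.

Since $|\zeta_A|\le fN_A+n_A$, we always have $|V_k(A)|\le3n$. On $\mathcal E$, we have $|V_k(A)|\le\Lambda=CI\log n$ for all these sets and all their subsampled units $k$.

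For each route leading to a nonterminal node $A$, and each subsampled $k\in A$, apply Lemma A.1 to $V_k(A^+)/\Lambda$ truncated to $[-1,1]$. Let $\mathbf X$ denote the actual columns. Call $(\mathbf X,S,S')$ *good* if the conclusion of the lemma holds and $\mathbb P(\mathcal E^c\mid\mathbf X,S,S')\le n^{-5}$. By Markov's inequality, this fails with probability $O(n^{-5})$.

For good data, the truncation has no effect when actual columns are drawn. It changes the renewed expectation of $V_k(A^+)$ by at most $3n^{-4}$. By Proposition 3.1, the average of $V_k(A^+)$ over the actual draw is therefore

$$
V_k(A)+O(\Lambda\varepsilon_I+n^{-4}).
$$

Sum this over the first $I$ nodes containing $k$, stopping at a terminal node. Data that are not good, and trees deeper than $I$, contribute $O(n\cdot n^{-5})$. We obtain

$$
\mathbb E\max_{k\in S}\left|\mathbb E(\xi_k\mid\mathbf X,S)-(\omega_k-1)\right|=O(I\Lambda\varepsilon_I+n^{-3}).
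$$

Given $(\mathbf X,S)$, the trees are independent. Truncate each $\xi_k^{(b)}$ at $\pm(\Lambda+1)$. By Hoeffding's inequality, the truncated averages are within $O_{\mathbb P}(\Lambda\sqrt{\log n/B})$ of their conditional means, uniformly in $k$. The truncation affects a given tree with probability $O(n^{-5})$, so its total effect is $O_{\mathbb P}(n^{-4})$. ∎

### Proof of Result 4.2

Write $\ell=\log m$, which is of order $\log n$. Consider a node with $M\le n$ subsampled units. Let $v_k$ be values on these units, bounded by a constant, with mean $0$, mean square $1$ and mean cube $\kappa$. Order the units uniformly at random, let $\Sigma_r$ be the sum of the first $r$ values, and put

$$
T_r=\frac{\Sigma_r}{\sqrt{r(1-r/M)}} .
$$

If $v$ is $Y$ standardized within the node, a renewed cut maximizes $|T_r|$ over $n_0\le r\le M/2$ and over $m$ independent orderings, each read from either end.

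**Lemma A.2.** *Let $e_n=\log\ell+\ell^2/n_0$, and let $t$ be of order $\sqrt\ell$. Uniformly for $n_0\le r\le M/2$ and $|x|\le C\sqrt\ell$,*

$$
\log\mathbb E\,e^{xT_r}=\frac{x^2}2+\frac{\kappa b_rx^3}6+O\left(1+\frac{x^4}r\right),\qquad 0\le b_r\le r^{-1/2}. \tag{5}
$$

*For $r_0\ge n_0$ and either sign,*

$$
\mathbb P\left(\max_{r_0\le r\le M/2}\pm T_r\ge t\right)\le\exp\left\{-\frac{t^2}2+\frac{(\pm\kappa)_+t^3}{6\sqrt{r_0}}+O(e_n)\right\}. \tag{6}
$$

*If $M\ge n_0^3$, then*

$$
\mathbb P(T_{n_0}\ge t)\ge\exp\left\{-\frac{t^2}2+\frac{\kappa t^3}{6\sqrt{n_0}}-O(e_n)\right\}. \tag{7}
$$

*Proof.* Put $\phi=r/M$ and $\tau=x/\sqrt{r(1-\phi)}$, so that $\tau\to0$. For small $s$,

$$
\chi(s):=\log(1-\phi+\phi e^s)-\phi s=\phi(1-\phi)\left\{\frac{s^2}2+\frac{(1-2\phi)s^3}6+O(s^4)\right\},
$$

and $\chi'(s)=\phi(1-\phi)\{s+O(s^2)\}$. There is thus a number $\tau_0=O(\tau^2)$ such that $\sum_k\chi'(\tau v_k+\tau_0)=0$.

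The first $r$ units form a Bernoulli sample of rate $\phi$, conditioned to have size $r$. Multiply the inclusion odds of unit $k$ by $e^{\tau v_k+\tau_0}$, and call the new law $\widetilde{\mathbb P}$. Then

$$
\mathbb E\,e^{\tau\Sigma_r}=\exp\left\{\sum_k\chi(\tau v_k+\tau_0)\right\}\frac{\widetilde{\mathbb P}(\text{size}=r)}{\mathbb P(\text{size}=r)} .
$$

Under both laws the size has mean $r$ and variance of order $r$. The last ratio is therefore bounded away from zero and infinity. Expanding $\chi$ gives (5), with $b_r=(1-2\phi)/\sqrt{r(1-\phi)}$.

For (6), cover the integers of $[r_0,M/2]$ by $O(\ell^2)$ blocks $[r,(1+1/\ell)r]$. If $T_j\ge t$ for some $j\le M/2$ in such a block, then

$$
\Sigma_j/j\ge t(1-C/\ell)\sqrt{(1-r/M)/r}.
$$

The means $\Sigma_j/j$ form a reverse martingale. By Doob's inequality, this event has probability at most $e^{-t^2(1-C/\ell)}\,\mathbb E\,e^{tT_r}$. Apply (5) and sum over the blocks. For the other sign, replace $v$ by $-v$.

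For (7), let $r=n_0$. A sequence of $r$ distinct units is at least as likely without replacement as with replacement. It suffices to bound below the probability, with replacement, that $\Sigma_r\ge t\sqrt r$ and no unit is repeated. Tilt each draw exponentially so that its mean is $s=t/\sqrt r$. The tilting parameter is $s+O(s^2)$. On the event $0\le\Sigma_r-rs\le\sqrt r/t$, the density of the original law with respect to the tilted law is

$$
\exp\left[-r\{s^2/2-\kappa s^3/6+O(s^4)\}+O(1)\right].
$$

By the Berry–Esseen theorem, this event has tilted probability at least $c/t-C/\sqrt r$. A repetition has tilted probability $O(r^2/M)=O(1/r)$. Since $t=o(\sqrt r)$, (7) follows. ∎

**Lemma A.3.** *Let $v$ be $Y$ standardized within a node $A$, with $M\ge n_0^3$ and $\kappa\ge c$. Let $|h_k|\le1$, let $\rho$ be the covariance of $v$ and $h$ in the node, and fix $0<\epsilon<1/16$. With probability $1-o(n_0^{-2})$, uniformly over such nodes, the smaller child of a renewed cut has at most $(1+\epsilon)n_0$ subsampled units and*

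$$
\Delta_A(h)=\theta\{\rho+O(\sqrt\epsilon)\},\qquad\theta=\sqrt{\ell/(2n_0)}.
$$

*Proof.* Put $H=\kappa(2\ell)^{3/2}/(6\sqrt{n_0})=\ell^{(3-\alpha)/2+o(1)}$. Since $1<\alpha<3$, we have $e_n=o(H)$ and $H=o(\ell)$. Define $t$ by

$$
t^2/2=\ell+(1-\epsilon/8)H .
$$

By (7), $m\,\mathbb P(T_{n_0}\ge t)\ge e^{\{\epsilon/8-o(1)\}H}$.

Next consider the cuts with $T_r\le-t$, and those with $T_r\ge t$ and $r>(1+\epsilon)n_0$. Since $(1+\epsilon)^{-1/2}\le1-\epsilon/4$, (6) shows that such a cut exists in one of the $m$ orderings with probability at most $e^{-\{\epsilon/8-o(1)\}H}$. Hence, with probability $1-o(n_0^{-2})$, the winning cut has $r\le(1+\epsilon)n_0$ and $T_r\ge\sqrt{2\ell}$.

Let $T_r(h)$ be the same statistic computed from $h-\bar h_A$. The variables $v\pm\sqrt\epsilon\,(h-\bar h_A)$ have standard deviations $\sigma_\pm$ with $3/4\le\sigma_\pm\le1\pm\sqrt\epsilon\rho+\epsilon/2$. Apply (6) to their standardized versions. Except with probability $O(m^{-\epsilon})$, all cuts satisfy

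$$
T_r\pm\sqrt\epsilon\,T_r(h)\le(1+\epsilon)\sigma_\pm\sqrt{2\ell}.
$$

For the winning cut, these two inequalities give $T_r(h)=\sqrt{2\ell}\,\{\rho+O(\sqrt\epsilon)\}$. The claim follows from $r/M\to0$ and

$$
\Delta_A(h)=\frac{1-2r/M}{2\sqrt{r(1-r/M)}}\,T_r(h). \qquad\blacksquare
$$

Although most cuts remove few units, balanced cuts occur often enough to keep the actual trees shallow.

**Lemma A.4.** *For every $0<\eta<\delta$, the depth of an actual tree exceeds $2n^\eta$ with probability at most $n^{-5}$.*

*Proof.* We may assume $\eta<1$. Let $J=\lfloor n^{\eta/2}\rfloor$, and call a node *large* if $M\ge n^\eta$. By (H1), the subsampled units reached by a fixed route form a simple random sample of $U$. By Hoeffding's inequality and a union bound over the routes, with probability $1-O(n^{-10})$ the variance of $Y$ is at least $\sigma^2/2$ in every large node reached by a route of length at most $J$.

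Call a cut *balanced* if each child has at least $M/\ell^2$ subsampled units. We claim that a renewed cut of such a node is balanced with probability at least $n^{-\eta/8}$. Fix $\epsilon>0$ and put $t=\sqrt{2(1+\epsilon)\ell}$. By (5) and the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $T_{\lfloor M/2\rfloor}/\sqrt\ell$ satisfies a large deviation principle with speed $\ell$ and rate $x^2/2$, along any sequence of such nodes. Therefore

$$
\mathbb P(t<T_{\lfloor M/2\rfloor}<2t)=m^{-1-\epsilon+o(1)}.
$$

Condition on the composition of the two halves in this event. Each half is uniformly ordered and has mean $O(t/\sqrt M)$. This mean contributes $o(1)$ to $T_r$ when $r\le M/\ell^2$. Hoeffding's bound and Doob's inequality on dyadic blocks then show that an unbalanced cut reaches $|T_r|\ge t$ with conditional probability at most $C\ell e^{-ct^2}=o(1)$. By (6), the other $m-1$ orderings all stay below $t$ with probability $1-o(1)$.

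Each of the $m$ orderings is thus the unique winner, with a balanced cut, with probability at least $m^{-1-\epsilon-o(1)}$. These events are disjoint. The claim follows by taking $\epsilon$ small.

By Lemma A.1, with probability $1-O(n^{-10})$, the actual draw gives a balanced cut with probability at least $n^{-\eta/8}-\varepsilon_J\ge n^{-\eta/8}/2$ at all these nodes. A path contains at most $\ell^2\log n$ balanced cuts. By comparison with a binomial variable, a given unit is still in a large node after $J$ cuts with probability at most $\exp(-n^{\eta/4})$. A node that is not large admits fewer than $n^\eta$ further cuts. A union bound over the units completes the proof. ∎

Lemma A.4 with $\eta=\delta/6$ and Result 4.1 give

$$
\max_{k\in S}|g_k-\omega_k|=O_{\mathbb P}(n^{-\delta/13})=o_{\mathbb P}(\lambda_n). \tag{8}
$$

It remains to evaluate the $\omega_k$. With probability tending to one, the sample means of $z$, $z^2$ and $z^3$ are within $n^{-1/3}$ of the population means. Fix such a sample and any numbers $h_k\in[-1,1]$, and put $\rho_S=n^{-1}\sum_{k\in S}z_kh_k$. The estimates below concern a renewed tree and are uniform in these choices.

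The tree has at most $n'/n_0$ nonterminal nodes. By Hoeffding's inequality, with probability $1-O(n^{-9})$, the smaller child $L$ of every nonterminal node $A$ satisfies

$$
|\bar v_L-\bar v_A|\le C\sqrt{\ell/n'_L}\qquad\text{for }v=z,\ z^2,\ z^3,\ h,\ zh. \tag{9}
$$

On this event, $|\Delta_A(h)|\le C\theta$ at every node. Also, each cut has a between-children sum of squares at most $C\ell$ for each of the five variables.

Given the tree, choose a unit uniformly from $S'$ and follow its path. The successive node means of each variable form a martingale, with total variance at most $C\ell/n_0\to0$. The expected sum of $1/n'_A$ over the nonterminal nodes of the path is at most $1/n_0$. Fix a small $\epsilon>0$. By the inequalities of Doob and Markov, for all but $o_{\mathbb P}(n')$ units, the following two conditions hold along the whole path:

$$
D_A\ge1-\epsilon,\qquad\text{the five node means are within $\epsilon$ of their means over $S$}. \tag{10}
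$$

Call a node *regular* if it and all its ancestors satisfy (10) and have at least $n_0^3$ subsampled units. The root is regular with probability tending to one. Lemma A.3 applies at each regular node, with $\rho=\rho_S+O(\epsilon)$. Call the cut at a regular node *typical* if the conclusion of that lemma holds. The number $Q$ of atypical cuts at regular nodes has expectation $o(n'/n_0^3)$.

The nonregular children of regular nodes partition $S'$, and their number exceeds the number of regular nodes by one. Each typical cut supplies one of them, of size at most $(1+\epsilon)n_0$. This leaves $Q+1$ others. Among these, the nodes of size below $n_0^3$ contain at most $(Q+1)n_0^3=o_{\mathbb P}(n')$ units in total. The rest violate (10), so they also contain $o_{\mathbb P}(n')$ units.

There are thus at least $\{1-\epsilon-o_{\mathbb P}(1)\}n'/n_0$ typical cuts, out of at most $n'/n_0$ cuts. It follows that

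$$
\frac{n_0}{\theta n'}\sum_AD_A\Delta_A(h)=\rho_S+O(\sqrt\epsilon)+o_{\mathbb P}(1).
$$

The left side is bounded on the event (9) and is always $O(1/\theta)$, so we may take expectations. Since $\epsilon$ is arbitrary and $\lambda_n=a(1-f)\theta/n_0$, Proposition 3.2 gives

$$
\frac1n\sum_{k\in S}\left(\frac{\omega_k-1}{\lambda_n}-z_k\right)h_k\longrightarrow0 .
$$

Take $h_k$ to be the sign of the term in parentheses. Together with (8), this proves the first assertion.

The term in parentheses is constant among units with the same $y$-value. If all population frequencies are bounded below, so are the sample frequencies with probability tending to one, and the convergence is then uniform. For a binary variable with mean $q$, the skewness is $(1-2q)/\sqrt{q(1-q)}$, and $z_k$ equals $\sqrt{(1-q)/q}$ or $-\sqrt{q/(1-q)}$. This proves the last assertion. ∎

### Proof of Result 4.3

Call a unit with $y_k=1$ a *case*. Consider a node with $M$ subsampled units, $K$ of them cases, and put $\bar y=K/M$. If one child has $r$ units, $i$ of them cases, the criterion is

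$$
G=\frac{i^2}r+\frac{(K-i)^2}{M-r}-\frac{K^2}M=\frac{(i-\bar yr)^2}{r(1-r/M)} .
$$

**Step 1: the depth.** Suppose that an optimal cut has $i=0$ and $r<M/(8K)$. Moving the cut by one unit, so as to enlarge this child, is admissible. If the added unit is not a case, $G$ increases. If it is a case, $G$ increases by at least $1/(2r)-2K/(M-r)>0$. Both possibilities contradict optimality.

So, along any path, each cut either reduces the number of cases or multiplies the size by at most $1-1/(8K)$. The sample has at most $2nq$ cases, except with exponentially small probability. Result 4.1 therefore applies with $I=\lceil18nq\log n\rceil$, and (C3) gives

$$
\max_{k\in S}|g_k-\omega_k|=o_{\mathbb P}(1/n_0). \tag{11}
$$

The same geometric decrease shows that the reciprocals of the node sizes sum to $O(1/n_0)$ along any path starting from a node with a bounded number of cases.

**Step 2: cases leave in small groups.** Consider a renewed tree whose root has $K'$ cases, with $n'q/2\le K'\le2n'q$. Put $b=\beta-u$ and $\epsilon=\min(b,\gamma)/4$. Take a node with $M\ge n'/2$ and $K\ge1$, so that $\bar y\le4q$. By a union bound,

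$$
\mathbb P(\text{some ordering has at least $j$ cases among the $r$ units at an end})\le2m(\bar yr)^j. \tag{12}
$$

The rank $r_1=\lfloor n^{-2\epsilon}/\bar y\rfloor$ is admissible. Except with probability at most $e^{-m\bar yr_1/2}$, some ordering has a case among its first $r_1$ units. The winning cut then has $G\ge\bar yn^{2\epsilon}/2$, so its smaller child satisfies

$$
(i-\bar yr)^2\ge\bar yr\,n^{2\epsilon}/4 .
$$

By Bernstein's inequality, with probability $1-O(n^{-10})$ all cuts satisfy $(i-\bar yr)^2\le C\log n\,(\bar yr+\log n)$. These two inequalities force $\bar yr\le n^{-\epsilon}$, and then $i\ge1$. By (12), we also have $i\le C_0$ with probability $1-O(n^{-10})$, for a constant $C_0$. In particular, the winning cut has $G=\{1+o(1)\}i^2/r$.

Follow the larger child from the root, and call the resulting path the *main branch*. Each of its cuts removes at least one case and at most a fraction $n^{-\epsilon}/K$ of the units. These fractions sum to $o(1)$. With probability $1-O(n^{-9})$, the main branch therefore keeps at least $n'/2$ units until all cases have left it, in groups containing at most $C_0$ cases each.

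**Step 3: the usual group.** Consider a node of the main branch with $K\ge K'/\log n$. There $K\to\infty$ and $\bar y=n^{-\beta+o(1)}$. The statements in this step hold with probability tending to one, uniformly over such nodes.

Suppose first that $\varrho>1$, and let $j=\lfloor\varrho\rfloor$. An ordering has $j$ cases among its first $n_*$ units with probability at least $c(\bar yn_*)^j=n^{-bj+o(1)}$. Since $bj<\gamma$, some ordering does. The winning cut therefore has $r\le2C_0^2n_*$. Since $b(j+1)>\gamma$, (12) shows that it has $i\le j$. We also have $r\ge\max(n_0,i)$, and hence

$$
\frac{i^2}r\le\frac ij\cdot\frac{j^2}{n_*} .
$$

It follows that $i=j$ and $r=\{1+o(1)\}n_*$. This child is terminal, because it has fewer than $2n_0$ units or consists only of cases.

Suppose now that $\varrho<1$, so that $n_*=n_0$, and fix a small $\eta>0$. Some ordering has a case among its first $n^{\beta-\gamma+\eta}$ units. By (12), no ordering has a case within $n^{\beta-\gamma-\eta}$ units of an end, or two cases within $2C_0^2n^{\beta-\gamma+\eta}$ units of an end. The smaller child thus has one case and $n^{\beta-\gamma+o_{\mathbb P}(1)}$ units.

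In a node with one case, the criterion minimizes the size of the child containing that case. This size is distributed as $\max(n_0,\lceil MW\rceil)$, where $W$ is the minimum of $m$ independent uniform variables on $[0,1/2]$. Each further cut therefore lowers the exponent of $n$ by $\gamma+o_{\mathbb P}(1)$, until the size reaches $n_0$. As $b/\gamma$ is not an integer, this happens after a bounded number of nodes, each of size at least $n_0n^c$.

**Step 4: the weights.** For a subsampled case $k$, let $X_k$ be $n'$ times the quantity (3). Then $0\le X_k\le3/2$ and $n'\mu_k(S')=\mathbb E(X_k\mid S')$.

On the event of Step 2, the root and the main branch contribute a factor $1-O(q)=1-o(1/n_0)$ to $X_k$. By the last sentence of Step 1, $X_k=1+O(1/n_0)$ for every case. Each group contains at most $C_0$ cases, so Step 3 shows that all but $o_{\mathbb P}(K')$ cases have $X_k=1+\{1+o(1)\}/(2n_*)$. By symmetry among the cases,

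$$
n'\mu_k(S')=1+\frac{1+o(1)}{2n_*}.
$$

Values of $K'$ outside $[n'q/2,2n'q]$ have exponentially small probability. Proposition 3.1 now gives $\omega_k-1=a(1-f)\{1+o_{\mathbb P}(1)\}/(2n_*)$ for the cases. The other units share a common $\omega_k$, and the $\omega_k$ average to one. Hence $\omega_k-1=O_{\mathbb P}(q/n_*)$ for these units. Since $n_*=O(n_0)$, combining this with (11) completes the proof. ∎
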